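# Global Routing in Planar Graphs with Doubly Logarithmic Congestion for Nets of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to round a fractional global routing in a planar graph with arbitrary edge capacities, where each net has any number of pins and one wire width. The result is a randomized $O(\log\log n)$-approximation algorithm for the congestion, where $n$ is the size of the instance. Its expected wire length is within a constant factor of the fractional one. Plain randomized rounding guarantees only $O(\log n/\log\log n)$ for the congestion. The key step replaces every net by two-pin connections at a loss of at most a factor 32 on each edge. We also prove that no such improvement is possible for rounding in planar graphs with delay bounds, or with a power budget weighted by switching activities.

## 1 Introduction

Global routing algorithms with a performance guarantee usually work in two steps: they pack Steiner trees fractionally, and then they round. The first step is well understood. Vygen [2004] gave an approximation scheme that covers coupling, delay bounds and power, and Müller, Radke and Vygen [2011] extended it to convex resource consumption.

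The second step is still the randomized rounding of Raghavan and Thompson [1987, 1991]. It is almost lossless if every edge has room for many more than $\log n$ of the widest wires. If some edges hold only a few wires, because of blockages or wide nets, it can lose a factor of order $\log n/\log\log n$.

This analysis uses nothing about the routing graph. But the usual two-dimensional model of a chip is planar. So is a stack of grid layers with unconstrained vias, after the vias are contracted. We ask how much planarity is worth.

If capacities and total wire length are the only concerns, it is worth an almost exponential improvement. We round with congestion $O(\log\log n)$ and a constant factor in expected wire length. The guarantee does not deteriorate for nets with many pins, such as clock or reset nets. If nets have individual delay bounds or arbitrary switching activities, planarity is worth nothing: the loss of plain randomized rounding is then unavoidable.

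Section 2 states the problem and the main theorem. Section 3 proves that, in planar graphs, Steiner trees are no harder to route than paths, up to a constant factor. Section 4 rounds the resulting two-pin connections, Section 5 contains the lower bounds, and Section 6 lists limitations and open questions.

## 2 Global Routing in Planar Graphs

Graphs are undirected and may have parallel edges. For a vertex set $S$, let $\delta(S)$ be the set of edges with exactly one end in $S$. We say that $S$ *splits* a set $T$ if $T$ has elements both inside and outside $S$. Logarithms are binary and input numbers are rational.

> **PLANAR GLOBAL ROUTING PROBLEM**
>
> *Instance:*
> - A planar graph $G$ with capacities $u(e)>0$ and lengths $l(e)\ge 0$.
> - A set $\mathcal N$ of nets. Net $N$ has a set $T_N\subseteq V(G)$ of at least two pins and a width $w(N)>0$.
>
> *Task:* Find for each net a tree $Y_N$ in $G$ that contains $T_N$. Minimize the *congestion* $\max_e \mathrm{load}(e)/u(e)$, where $\mathrm{load}(e):=\sum_{N:\,e\in E(Y_N)}w(N)$.

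We write $n:=|V(G)|+|E(G)|+\sum_N|T_N|$. The *wire length* of a routing is $\sum_e l(e)\,\mathrm{load}(e)$, so each wire counts in proportion to its width.

A *fractional routing* consists of vectors $x_N\in[0,1]^{E(G)}$ with

$$\sum_{e\in\delta(S)}x_N(e)\ \ge\ 1\qquad\text{for all } N\in\mathcal N \text{ and all } S \text{ that split } T_N. \tag{1}$$

Every convex combination of Steiner trees satisfies (1), so our result applies to the output of the approximation schemes mentioned above. One can also optimize over (1) in polynomial time without computing any Steiner tree. Put

$$x(e):=\sum_N w(N)\,x_N(e),\qquad w_{\max}(e):=\max\big(\{0\}\cup\{w(N):x_N(e)>0\}\big).$$

**Theorem 1.** *There are a constant $K$ and a randomized algorithm with polynomial expected running time that, given a fractional routing in a planar graph, finds trees $Y_N$ such that for every edge $e$*

$$\mathrm{load}(e)\le K\log\log n\cdot\big(x(e)+w_{\max}(e)\big)\quad\text{always,}\qquad \mathrm{Exp}[\mathrm{load}(e)]\le K\,x(e).$$

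We briefly review earlier work. In general undirected graphs, congestion minimization is hard to approximate within $\Omega(\log\log n/\log\log\log n)$ unless NP has randomized quasi-polynomial algorithms (Andrews and Zhang [2007]; see Chuzhoy [2016] for an overview). Leighton et al. [2001] improve on randomized rounding when all routes are short, an assumption that excludes large nets.

For two-pin nets, Chekuri, Shepherd and Weibel [2013] obtain constant congestion in series-parallel graphs and in graphs of bounded outerplanarity. In general planar graphs, Séguin-Charbonneau and Shepherd [2011] route a constant fraction of the two-pin nets with congestion 2. We know of no published bound better than $O(\log n/\log\log n)$ for routing all nets in a planar graph with arbitrary capacities.

Constant-factor theorems for packing Steiner trees and forests are known when all of them must connect the *same* terminal sets. See Lau [2005] and, for element-disjoint packings in planar graphs, Aazami, Cheriyan and Jampani [2012] and Chekuri and Korula [2014]. In global routing each net has its own pins.

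## 3 Splitting Nets into Two-Pin Connections

Routers often replace a net by the edges of a spanning tree on its pins. A bad choice of this tree can force many connections through one bottleneck. We show that a good choice exists in every planar graph, and that it can be made for each net separately.

**Theorem 2.** *Let $G$ be a planar graph with $m$ edges, let $T\subseteq V(G)$ with $|T|\ge2$, and let $x\in[0,1]^{E(G)}$ satisfy $\sum_{e\in\delta(S)}x(e)\ge1$ for all $S$ that split $T$. In polynomial time one can find $|T|-1$ pairs that form a spanning tree on $T$, and for each pair a list of $m$ paths in $G$ joining it, such that each edge $e$ lies on at most $32\,m\,x(e)$ of all these paths.*

Giving each path weight $1/m$ routes all the pairs simultaneously within $32x$.

Call a graph *$\kappa$-connected on $T$* if $|\delta(S)|\ge\kappa$ for every $S$ that splits $T$. We first remove all vertices outside $T$. We use splitting-off in Eulerian graphs (cf. Lovász [1976]), taking care not to create crossings.

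**Lemma 3.** *Let $\kappa$ be even, and let $H$ be a plane graph with even degrees that is $\kappa$-connected on $T$. In polynomial time one can find a $\kappa$-edge-connected plane graph $H'$ with vertex set $T$, and for each edge of $H'$ a walk in $H$ between its ends, such that these walks are edge-disjoint.*

**Proof:** We first make all degrees outside $T$ at most 4. Let $v\notin T$ have degree $d>4$. Replace $v$ by $d$ concentric cycles of length $d$, joined by $d$ radial paths. Attach the edges of $v$ to distinct vertices of the outermost cycle, in their cyclic order, and double every second edge of the innermost cycle. The graph remains plane, and all new vertices have degree 4.

Consider a cut that has $a$ of the outermost vertices on one side and $d-a$ on the other. Either it cuts all $d$ cycles, or some cycle lies entirely on one side. In the latter case it cuts every radial path that starts on the other side. Either way it contains at least $\min\{a,d-a\}$ new edges. Hence the cut does not grow when we move all new vertices to the side that holds the majority of the outermost ones. So the graph is still $\kappa$-connected on $T$.

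We now eliminate the vertices outside $T$ one by one, deleting loops whenever they arise. A vertex of degree 0 is deleted and a vertex of degree 2 is suppressed. Let $v$ have degree 4, with edges to $v_1,\dots,v_4$ in cyclic order (these vertices need not be distinct). We can replace $v$ by the edges $v_1v_2,\,v_3v_4$ or by the edges $v_2v_3,\,v_4v_1$. Both operations keep the graph plane and the degrees even. We claim that one of them keeps it $\kappa$-connected on $T$.

Suppose not, and let $c(\cdot)$ denote cut sizes in the current graph minus $v$. After the first operation, the cut of a set $X$ has the size that $X$ or $X\cup\{v\}$ had before, unless $X$ separates $\{v_1,v_2\}$ from $\{v_3,v_4\}$. In that case it has size $c(X)$. All cuts of the new graph are even, so there is a set $X$ that splits $T$ with

$$v_1,v_2\in X,\qquad v_3,v_4\notin X,\qquad c(X)\le\kappa-2.$$

Likewise there is a set $Z$ that splits $T$ with $v_2,v_3\in Z$, $v_4,v_1\notin Z$ and $c(Z)\le\kappa-2$.

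The sets $X$ and $Z$ divide the vertices other than $v$ into four parts, each containing exactly one $v_i$. Since both sets split $T$, there are two opposite parts $A$ and $B$ that both meet $T$. Submodularity and symmetry of $c$ give $c(A)+c(B)\le c(X)+c(Z)\le2\kappa-4$. Adding the two edges to $v$ yields $|\delta(A)|+|\delta(B)|\le2\kappa-2$, a contradiction.

Undoing the operations and contracting the concentric cycles turns the edges of the final graph into edge-disjoint walks in $H$. □

Next we choose the pairs. The selection rule and the distance property (2) below come from the construction of thin trees by Oveis Gharan and Saberi [2011]. We need a routing rather than a bound on cuts, and we include the full argument.

**Lemma 4.** *Let $m\ge1$ and $\kappa=20m+10$, and let $H'$ be a $\kappa$-edge-connected plane graph without loops. In polynomial time one can find a spanning tree of $H'$, and for each tree edge $m$ paths in $H'$ between its ends, such that all these paths are pairwise edge-disjoint.*

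**Proof:** Let $D$ be the dual of $H'$; we identify the edges of the two graphs. Every cycle of $D$ is a cut of $H'$ and so has at least $\kappa$ edges.

Every nonempty subgraph of $D$ with minimum degree at least 2 contains a path of $4m+1$ edges whose inner vertices have degree 2 in the subgraph. This is clear if some component is a cycle. Otherwise, take a component and suppress its vertices of degree 2. By Euler's formula the result has a face of length at most 5, and the boundary of this face contains a cycle. One edge of that cycle stands for at least $\kappa/5=4m+2$ edges of $D$.

Start with a copy of $D$ and repeat the following until no edge is left. Delete vertices of degree at most 1 as long as possible; we call this *pruning*. If edges remain, take a path as above, *select* its middle edge, and delete this edge. The other $4m$ edges of the path disappear in the next pruning.

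A cycle of $D$ cannot lose its first edge by pruning. Hence the selected edges meet every cycle of $D$, and therefore every nonempty cut of $H'$. So they contain a spanning tree of $H'$. We claim:

$$\text{the ends of two different selected edges have distance at least } 2m \text{ in } D. \tag{2}$$

Otherwise, choose selected edges $e\ne e'$ joined by a path $R$ with fewer than $2m$ edges, with $R$ as short as possible. Then $R$ contains no selected edge, and $e,R,e'$ form a path because $D$ has no short cycle. Consider the first edge of this path to be deleted. It is not in $R$, since no edge of $R$ can be pruned while the path is intact. So it is, say, $e$. When $e$ is selected, $R$ and $e'$ are still present and must run along the path of which $e$ is the middle edge. Then $e'$ is pruned and never selected. This contradiction proves (2).

Let $e$ be a selected edge, with ends $a$ and $b$ in $D$. For $r=0,\dots,m-1$ let $B_r$ be the set of vertices within distance $r$ of $a$ in $D-e$. As $D$ has no short cycle, $b\notin B_r$. Thus $\delta_D(B_r)$ contains $e$. Being a cut of $D$, it is a subgraph of $H'$ with even degrees. So $\delta_D(B_r)\setminus\{e\}$ contains a path between the ends of $e$ in $H'$.

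The edges of $\delta_D(B_r)\setminus\{e\}$ lead from distance $r$ to distance $r+1$, so the $m$ paths for $e$ are edge-disjoint. If paths for two different selected edges shared an edge, ends of these two edges would have distance at most $2(m-1)+1$, contradicting (2). □

**Proof of Theorem 2:** Let $H$ have $2\lfloor(11m+5)x(e)\rfloor\le32\,m\,x(e)$ parallel copies of each edge $e$. Its degrees are even, and every cut that splits $T$ has at least $2(11m+5-m)=20m+10$ edges. Apply Lemma 3 and then Lemma 4. The resulting paths correspond to edge-disjoint walks in $H$. Read these as walks in $G$ and shorten them to paths. □

## 4 Randomized Rounding with Local Repair

We now round two-pin nets of unit width.

**Theorem 5.** *Let $G$ be a planar graph with two-pin nets $1,\dots,k$, each with an explicitly given probability distribution on paths between its pins. Let $\ell(e)$ be the expected number of these paths that use $e$, and let $n\ge|V(G)|+|E(G)|+k$. In polynomial expected time one can find a path for each net such that the number of paths using $e$ is always $O\big((\ell(e)+1)\log\log n\big)$ and has expectation $O(\ell(e))$.*

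We draw one path per net and then add boundaries of faces to it, modulo 2. This does not change the vertices of odd degree. Where the sample is too dense, the faces are chosen so that the paths spread out over a larger region of the dual graph. Each doubling of the radius of this region costs $O(1)$ in load, and radius $O(\log n)$ is enough.

The chains of cluster centers used below are modelled on the oblivious routing of Gupta, Hajiaghayi and Räcke [2006], but they live in the dual graph. Letting the scale depend on the location resembles Whitney-type extension of Lipschitz functions (cf. Lee and Naor [2005]).

We use one theorem on planar graphs, the existence of sparse covers (Abraham et al. [2010]). There are constants $\beta,q\ge1$ with the following property. For every planar graph with positive edge lengths and every $r>0$, one can compute in polynomial time vertex sets of diameter at most $\beta r$ such that each ball of radius $r$ lies in one of them and each vertex lies in at most $q$ of them.

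Assign each vertex to one set that contains its ball. This gives a partition into *clusters* such that

$$\text{each cluster has diameter at most }\beta r,\text{ and each vertex is within distance } r \text{ of at most } q \text{ clusters.} \tag{3}$$

Here distances are measured in the whole graph. All constants below depend only on $\beta$ and $q$. Put

$$r_j:=\frac{2^j}{4(\beta+1)}\qquad(j=0,1,2,\dots).$$

**Preparation.** Delete the edges with $\ell(e)=0$ and treat each component separately. Replace each edge $e$ by $\lceil8\ell(e)/r_0\rceil$ parallel copies, of which a path uses a uniformly random one. Summing over the copies shows that it suffices to prove the theorem for the new graph. So we assume that $G$ is a connected plane graph with $O(n^2)$ faces and that

$$0<\ell(e)\le r_0/8\qquad\text{for all } e. \tag{4}$$

Let $d$ be the distance between faces in the dual graph with edge lengths $\ell$. For every two faces fix one shortest dual path, the same in both directions. For each *level* $j$ let $\mathcal C_j$ be a partition of the faces as in (3), with $r=r_j$, listed in a fixed order. Clusters of different levels are regarded as different objects. Choose a face in each cluster as its *center*. A walk *through* a sequence of clusters and faces follows the fixed shortest paths between their centers, where a face is its own center.

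For a face $f$ and $C\in\mathcal C_j$ let $\nu(f,C):=d(f,C)/r_j$. For a tuple $\tau$ of clusters let $\nu(f,\tau)$ be the maximum of $\nu(f,C)$ over its members. We write $[y]$ for $\min\{1,\max\{0,y\}\}$.

**The sample.** Draw a path $P_i$ for each net independently. For a dual walk $W$, let $\mathrm{odd}(W)$ be the set of nets $i$ such that $W$ traverses edges of $P_i$ an odd number of times. Then

$$|\mathrm{odd}(W)|\le\ell(W)\qquad\text{for every closed dual walk } W. \tag{5}$$

Indeed, the edges that $W$ traverses an odd number of times form a cut of $G$. A net belongs to $\mathrm{odd}(W)$ exactly if this cut separates its pins, and each such net contributes at least 1 to $\ell(W)$.

We need two kinds of tuples.

- A *link of level $j$* consists of a cluster in $\mathcal C_j$ and another cluster in $\mathcal C_j\cup\mathcal C_{j+1}$. Its walk is the path between the two centers.
- A *triangle of level $j$* consists of two clusters in $\mathcal C_j$ and one in $\mathcal C_{j-1}\cup\mathcal C_{j+1}$, where $\mathcal C_{-1}:=\emptyset$. Its walk is the closed walk through the three centers.

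We write $\mathrm{odd}(\tau)$ for the set belonging to the walk of $\tau$. A link $\tau$ of level $j$ is *overloaded* if $|\mathrm{odd}(\tau)|>5\cdot2^j$. The *height* $H(f)$ of a face is one more than the highest level of an overloaded link with $\nu(f,\tau)<1$, and 0 if there is no such link.

**Lemma 6.** *For every face $f$ and every integer $h\ge0$ we have $\mathrm{Prob}[H(f)>h]\le4q^2\,2^{-5\cdot2^h}$.*

**Proof:** By (3), at most $2q^2$ links of level $j$ satisfy $\nu(f,\tau)<1$. The walk of each has length at most $(\beta+1)(r_j+r_{j+1})=\frac34\,2^j$. The number of paths $P_i$ that meet this walk is a sum of independent 0/1 variables with mean $\mu\le\frac34\,2^j$, and it is at least $|\mathrm{odd}(\tau)|$. By Chernoff's bound, such a sum is at least $t$ with probability at most $2^{-t}$ whenever $t\ge6\mu$. Take $t=5\cdot2^j$ and sum over $j\ge h$. □

So $\mathrm{Exp}[H(f)]=O(1)$. Moreover, there is an $h^*=O(\log\log n)$ such that all heights are at most $h^*$ with probability at least $\frac12$.

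**Where to repair.** Define

$$g_j(f):=\max\Big(\{0\}\cup\big\{r_h\,(1-\nu(f,\tau)) : h\ge j,\ \tau\text{ an overloaded link of level }h\big\}\Big)$$

and $\rho_j(f):=\big[\,8g_j(f)/r_j-2\,\big]$. The function $g_j$ is 1-Lipschitz with respect to $d$. If $f$ and $f'$ are the faces on the two sides of an edge $e$, then:

- (a) $|\rho_j(f)-\rho_j(f')|\le8\ell(e)/r_j$.
- (b) $\rho_j(f)=0$ for $j\ge H(f)$.
- (c) If an overloaded link $\tau$ of level $j$ has $\nu(f,\tau)\le\frac12$, then $\rho_j(f)=1$.
- (d) If $\rho_{j+1}(f')>0$, then $\rho_j(f)=1$.

Properties (a)–(c) are immediate. In (d) we have $g_j(f')\ge g_{j+1}(f')>r_j/2$, so $g_j(f)\ge3r_j/8$ by (4).

**Weights.** A *test of level $j$* is a triangle of level $j$ or a link of level $j$ that is not overloaded. For each face $f$, at most $4q^3$ tests of level $j$ have $\nu(f,\tau)<1$. Each of them satisfies $|\mathrm{odd}(\tau)|\le5\cdot2^j$. For links this holds by definition. For triangles it follows from (5), since the walk has length at most $8(\beta+1)r_j=2\cdot2^j$. Let

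$$\omega_{j,i}(f):=\sum_{\substack{\tau\text{ a test of level }j\\ i\in\mathrm{odd}(\tau)}}\big[\,2-2\nu(f,\tau)\,\big],\qquad\Omega_j:=20\,q^3\,2^j .$$

Each summand is $(4/r_j)$-Lipschitz as a function of $f$. Hence, for the faces $f,f'$ on the two sides of $e$,

$$\sum_i\omega_{j,i}(f)\le\Omega_j,\qquad\sum_i|\omega_{j,i}(f)-\omega_{j,i}(f')|\le8\,\Omega_j\,\ell(e)/r_j. \tag{6}$$

> **ROUNDING AND REPAIR ALGORITHM**
>
> *Input:* An instance as in Theorem 5, prepared as above.
>
> *Output:* A path for each net.
>
> ① Draw $P_1,\dots,P_k$. Repeat until all heights are at most $h^*$.
>
> ② Draw one $\xi\in[0,1)$ uniformly. For each net $i$, face $f$ and level $j$:
> - Set $t_{j,i}(f):=\big(\xi+\sum_{i'<i}\omega_{j,i'}(f)/\Omega_j\big)\bmod1$.
> - Let $C_{j,i}(f)$ be the first cluster $C\in\mathcal C_j$ with $4\nu(f,C)\le t_{j,i}(f)$.
> - Call $i$ *lifted* at $(j,f)$ if $t_{j,i}(f)<\rho_j(f)$.
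>
> ③ For each net $i$ and face $f$:
> - Let $s=s_i(f)$ be one more than the largest $j$ such that $i$ is lifted at $(j,f)$, and 0 if there is none.
> - Let $W_i(f)$ be the walk through $C_{s,i}(f),\,C_{s-1,i}(f),\dots,C_{0,i}(f),\,f$.
>
> ④ For each net $i$ let $F_i:=\{f: i\in\mathrm{odd}(W_i(f))\}$. Let $J_i$ be the symmetric difference of $E(P_i)$ and the set of edges with exactly one side in $F_i$. Output a path in $J_i$ between the pins.

The cluster in ② exists, because the cluster that contains $f$ qualifies. The edges with exactly one side in $F_i$ form a subgraph with even degrees. So the pins are the only vertices of odd degree in $J_i$, and the path in ④ exists.

No link of level $j$ is overloaded once $5\cdot2^j\ge k$, so only $O(\log n)$ levels have to be computed. The output changes only at polynomially many rational values of $\xi$. Thus the expected running time is polynomial.

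Fix an edge $e$, with the faces $f$ and $f'$ on its two sides. Net $i$ *switches at level $j$* if $C_{j,i}(f)\ne C_{j,i}(f')$, or if it is lifted at exactly one of $(j,f)$ and $(j,f')$. It is *charged to level $j$* if it switches at level $j$ and both $\omega_{j,i}(f)$ and $\omega_{j,i}(f')$ are at least 1.

**Lemma 7.** *If $e\in J_i$, then $i$ is charged to some level $j\le\max\{H(f),H(f')\}$.*

**Proof:** Write $A_j:=C_{j,i}(f)$ and $B_j:=C_{j,i}(f')$. By ② and (4), each of these clusters has $\nu$-value less than $\frac12$ at both $f$ and $f'$. So if a test $\tau$ of level $j$ consists of such clusters and $i\in\mathrm{odd}(\tau)$, then $\omega_{j,i}(f)\ge1$ and $\omega_{j,i}(f')\ge1$.

By symmetry assume $s:=s_i(f)\le s':=s_i(f')$. We have $s\le H(f)$ by (b). If $s'\ge2$, then $\rho_{s'-1}(f')>0$, and (d) shows that $i$ is lifted at $(s'-2,f)$. Hence $s'\le s+1$ in all cases. Since $i$ is not lifted at $(s,f)$, we have $\rho_s(f)<1$. By (c), every link of level $s$ formed by the clusters above is therefore a test.

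By ④, $e\in J_i$ means that $i\in\mathrm{odd}(W)$, where $W$ consists of $W_i(f)$, the edge $e$, and the reverse of $W_i(f')$. Modulo 2, $W$ is the sum of the following walks:

1. the closed walk from $A_0$ to $f$, across $e$ to $f'$, on to $B_0$ and back to $A_0$;
2. for $0\le j<s$, the closed walks through $A_j,B_j,A_{j+1}$ and through $A_{j+1},B_{j+1},B_j$;
3. the path from $A_s$ to $B_s$;
4. if $s'=s+1$, the path from $B_s$ to $B_{s+1}$.

So $i$ is odd on at least one of them.

The first walk has length at most $2\big(2(\beta+\frac14)r_0+\frac18r_0\big)<1$. By (5), no net is odd on it.

A walk of the second or third kind vanishes modulo 2 if its two clusters of the same level coincide. If they differ, then $i$ switches at that level, and the walk belongs to a test of that level.

In the fourth case, $i$ is lifted at $(s,f')$ but not at $(s,f)$, and the path belongs to a test of level $s$.

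In each case $i$ is charged to a level that is at most $s$. □

**Lemma 8.** *Fix the sample and a level $j$. The number of nets charged to level $j$ is $O(1)$ for every $\xi$, and its expectation over $\xi$ is $O(\ell(e))$.*

**Proof:** Let $\eta:=\ell(e)/r_j$. When we pass from $f$ to $f'$, each threshold $t_{j,i}$ moves by at most $8\eta$ modulo 1, by (6). The value $\rho_j$ changes by at most $8\eta$, and $4\nu(\cdot,C)$ changes by at most $4\eta$ for $C\in\mathcal C_j$.

Suppose that $i$ switches at level $j$. Then one of the comparisons in ② has different outcomes at $f$ and $f'$. It is either the comparison with $\rho_j$ or the comparison for the earlier of the two chosen clusters. Hence $t_{j,i}(f)$ lies within $16\eta$, modulo 1, of one of the numbers

$$0,\qquad\rho_j(f),\qquad4\nu(f,C)\ \ \text{ for } C\in\mathcal C_j\text{ with }\nu(f,C)<1.$$

The number 0 accounts for a threshold that wraps around. This gives at most $q+2$ arcs of length at most $32\eta$, which depend neither on $i$ nor on $\xi$.

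By (6), at most $\Omega_j$ nets have $\omega_{j,i}(f)\ge1$, and their thresholds at $f$ are pairwise at least $1/\Omega_j$ apart modulo 1. So each arc contains at most $32\eta\Omega_j+1$ of these thresholds. Each threshold is uniformly distributed, so the expected number in an arc is at most $32\eta\Omega_j$. Finally, $\eta\Omega_j=20q^3\ell(e)/r_0$, which is $O(\ell(e))$ and, by (4), also $O(1)$. □

**Proof of Theorem 5:** By Lemmas 7 and 8, the number of paths that use $e$ is always $O(h^*+1)=O(\log\log n)$. For a fixed sample, its expectation over $\xi$ is $O\big((H(f)+H(f')+1)\,\ell(e)\big)$. Step ① conditions on an event of probability at least $\frac12$, so the expected heights remain $O(1)$. □

**Proof of Theorem 1:** For each integer $a$ let $\mathcal N_a$ be the set of nets with $2^{a-1}<w(N)\le2^a$. Replace each net of $\mathcal N_a$ by the pairs of Theorem 2, with the uniform distribution on the paths of each pair. The expected number of paths through $e$ is then

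$$\ell_a(e)\ \le\ 32\sum_{N\in\mathcal N_a}x_N(e).$$

Apply Theorem 5 to each nonempty class separately. The paths found for the pairs of $N$ connect $T_N$, and we let $Y_N$ be a Steiner tree in their union.

Class $a$ does not use $e$ if $\ell_a(e)=0$. Otherwise its contribution to $\mathrm{load}(e)$ is always $O\big(2^a(\ell_a(e)+1)\log\log n\big)$ and has expectation $O(2^a\ell_a(e))$. The theorem follows from

$$\sum_a2^a\ell_a(e)\le64\,x(e)\qquad\text{and}\qquad\sum_{a:\,\ell_a(e)>0}2^a\le4\,w_{\max}(e).\qquad\square$$

No assumption relating widths to capacities is needed for an approximation algorithm.

**Corollary 9.** *The* PLANAR GLOBAL ROUTING PROBLEM *has a randomized $O(\log\log n)$-approximation algorithm. More generally, let a bound $B$ be given, and suppose that some routing has congestion $\lambda^*$ and wire length at most $B$. Then one can find, in polynomial expected time, a routing with congestion $O(\lambda^*\log\log n)$ and expected wire length $O(B)$.*

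**Proof:** For each of the polynomially many values $\theta=w(N)/u(e)$, minimize $\lambda$ subject to (1) and

$$\lambda\ge\theta,\qquad x(e)\le\lambda u(e),\qquad\sum_el(e)x(e)\le B,\qquad x_N(e)=0\ \text{ whenever } w(N)>\theta u(e).$$

The assumed routing is feasible with $\lambda=\lambda^*$ when $\theta$ is the largest ratio $w(N)/u(e)$ that occurs in it. So the best of these solutions has $x(e)\le\lambda^*u(e)$ and $w_{\max}(e)\le\lambda^*u(e)$ for all $e$. Apply Theorem 1 to it. For the first statement, omit the constraint involving $B$. □

## 5 Delay Bounds and Power Consumption

The repair step lets one net use the routes of others. This preserves the total wire length up to a constant factor, but not the length of each net. We show that this cannot be avoided. The construction is a variant of the directed example of Leighton, Rao and Srinivasan [1998], with lengths taking the role of directions.

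Given switching activities $c(N)>0$, the *power* of a routing is $\sum_Nc(N)\sum_{e\in E(Y_N)}l(e)$.

**Theorem 10.** *For every even $b\ge2$ there are two planar instances of size $n\le b^{O(b)}$, with two-pin nets and unit widths and capacities. Each has a fractional routing of congestion 1 that uses only shortest paths.*

1. *In the first, all edges have length 1. Every routing in which each net is at most $b$ times as long as the distance between its pins has congestion at least $b$.*
2. *In the second, with suitable lengths and activities, every routing whose power is at most $b$ times the fractional power has congestion at least $b$.*

**Proof:** Let $\sigma\ge1$ be an integer. A gadget of order 0 is an edge of length 1, and this edge is its *spine*.

For $1\le h\le b$, a gadget of order $h$ consists of $b$ gadgets of order $h-1$, its *parts*, joined in series at vertices $z_0,\dots,z_b$. Its ends are $z_0$ and $z_b$, and its spine is the union of the spines of its parts. It also has a net with two new pins. The first pin is joined to $z_0,z_2,\dots,z_b$ and the second to $z_1,z_3,\dots,z_{b-1}$. These edges are its *spokes*, and each has length

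$$L_h:=b^b(2\sigma)^{b-h}.$$

Let $G$ be a gadget of order $b$. It is planar: draw the spine on a line, with all first pins above it and all second pins below it. It has $O(b^b)$ vertices and edges, and $k<b^b$ nets.

A net of order $h$ has $b$ natural routes. Each consists of two spokes and the spine of one part, and has length $2L_h+b^{h-1}\le3L_h$. Give each route weight $1/b$. A spine edge then has load 1, since it lies on one route of each of the $b$ gadgets of positive order that contain it. A spoke has load at most $2/b$.

Consider any path for this net whose length is at most $\sigma$ times that of a natural route. It cannot visit a pin of lower order, since this costs at least $2L_{h-1}=4\sigma L_h$. The path leaves the second pin by a spoke to some $z_p$ with $p$ odd. At $z_p$ and at the inner vertices of the two adjacent spines, every other edge is a spine edge or a spoke of lower order. Hence the path traverses the entire spine of one part. In particular, the natural routes are shortest paths.

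Suppose that all nets use such paths. The net of order $b$ uses the whole spine of one of its parts. The net of that part uses the whole spine of one of its own parts, and so on. We arrive at an edge that is used by $b$ nets.

For the first instance, take $\sigma=b$ and subdivide the spokes into edges of length 1. The size remains $b^{O(b)}$.

For the second instance, take $\sigma=b^{b+1}$, do not subdivide, and let $c(N)$ be the reciprocal of the distance between the pins of $N$. The fractional power is $k$. In a routing of power at most $bk$, no net is longer than $bk\le\sigma$ times its distance. □

Here $b=\Omega(\log n/\log\log n)$. On instances with unit widths and fractional congestion 1, plain randomized rounding achieves congestion $O(\log n/\log\log n)$ when all capacities are at least 1. It uses only routes of the fractional solution and preserves the power in expectation. So, relative to the linear relaxation, it is optimal up to a constant factor in both settings, even in planar graphs.

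## 6 Discussion

Theorem 2 does not depend on how the two-pin connections are rounded afterwards. Any congestion bound for paths in a class of planar graphs therefore carries over to arbitrary nets, at a constant loss. For example, Chekuri, Shepherd and Weibel [2013] show that in series-parallel graphs with integral capacities and demands, the cut condition implies an integral routing with congestion 5. For nets of unit width in these graphs, a fractional routing within the capacities thus yields Steiner trees with congestion at most 160.

We have not determined whether the factor $\log\log n$ in Theorem 1 can be replaced by a constant. By Theorem 2 it would be enough to answer this for two-pin nets. Our constants are large, and the method gives no guarantee of the form $1+\epsilon$. When capacities are large, plain randomized rounding remains the better choice.

Planarity is used in both steps, so capacities on vias are not covered. Neither are widths that depend on both the net and the edge, or variable spacing between wires. Finally, Theorem 10 is a statement about the linear relaxation. It leaves open whether a stronger relaxation gives a better approximation for planar global routing with delay bounds.
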